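# On Recycled Regression Residuals and the Consistency of Entropy-Based Causal Discovery without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal directions in additive noise models are often inferred by fitting regressions and estimating the entropies of their residuals, both on the same data. Consistency of this approach has been known only for one procedure, under smoothness and tail conditions. We show that residuals computed on the training sample agree with an i.i.d. sample from the true residual distribution, up to a tiny perturbation and a vanishing fraction of the coordinates, whenever the regression is consistent and uses few enough degrees of freedom. No rate of convergence is needed. As a consequence, entropy scores are consistent without sample splitting for all distributions with finite variances and finite entropy, for any number of variables and for many standard estimators. For kernel regression with bandwidth $h_n$ and kernel entropy estimation with bandwidth $\sigma_n$, the bivariate procedure is consistent on this whole class if and only if $\log(1/\sigma_n)=O((nh_n)^{2/3})$.

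**Keywords:** machine learning, causal discovery, additive noise models, universal consistency, entropy estimation

## 1 Introduction

A pair $(X,Y)$ follows an *additive noise model* from $X$ to $Y$ if $Y=f(X)+\varepsilon$ with $\varepsilon$ independent of $X$. Such a model typically holds in at most one direction (Hoyer et al., 2009), which makes it possible to distinguish cause from effect with observational data. Denoting the differential entropy by $H$, this direction is the one with the smaller of the two scores

$$H(X)+H\big(Y-\mathbb E[Y|X]\big)\qquad\text{and}\qquad H(Y)+H\big(X-\mathbb E[X|Y]\big).$$

To estimate a score, one fits a regression and applies an entropy estimator to its residuals. Kpotufe et al. (2014) distinguish two scenarios. In the *decoupled* one, the two steps use independent samples. For this scenario, they prove consistency for general regression methods under regularity conditions on the densities. In the *coupled* one, both steps use all of the data. Here, they treat one procedure, kernel regression followed by a kernel entropy estimate, under smoothness and tail conditions and with a restricted choice of bandwidths. This leaves open whether coupled procedures are consistent without such distributional conditions, and which regression methods may be used in them.

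The difficulty is that entropy depends on the fine structure of a distribution. A universally consistent regression method can converge arbitrarily slowly, so its errors can be far larger than the resolution of the entropy estimator. In the coupled scenario, these errors also depend on the very responses from which the residuals are computed. Perturbation bounds can therefore not give a distribution-free result.

We settle the problem by comparing volumes instead of errors. In Section 3, we bound the joint distribution of the recycled residuals by a product distribution. This yields consistency of kernel and nearest neighbor entropy estimators with resolution $\sigma_n$ whenever the regression is consistent at the sample points and its degrees of freedom $D_n$ satisfy

$$D_n\log(1/\sigma_n)=o(n).$$

Section 4 applies this to causal discovery. It also gives the exact condition on the bandwidths of the kernel procedure, and shows that consistency of the regression alone is not enough, whichever entropy estimator is used. All results concern consistency rather than rates. The proofs are collected in the appendix.

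## 2 Prerequisites

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, and write $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf Y=(Y_1,\dots,Y_n)$. A regression method provides a measurable vector of fitted values $\hat{\mathbf y}(\mathbf x,\mathbf y)\in\mathbb R^n$. It may also use auxiliary randomness that is independent of the sample. Given a measurable target function $f$, put

$$R:=Y-f(X),\qquad R_i:=Y_i-f(X_i),\qquad \mathbf r=(r_1,\dots,r_n):=\mathbf Y-\hat{\mathbf y}(\mathbf X,\mathbf Y).$$

We call $r_1,\dots,r_n$ the *recycled residuals*. Mutual information is denoted by $I$, Kullback–Leibler divergence by $\mathrm{KL}$, and Lebesgue measure by $\mathrm{vol}$.

**Assumption 2.1.** For some $s>0$, the following holds.

(i) $Y$ has a conditional density $p(y|x)$ with $\mathbb E|\log p(Y|X)|<\infty$, and $\mathbb E|R|^s<\infty$.

(ii) $\frac1n\sum_i\min\{1,|r_i-R_i|\}\to0$ in probability, and $\frac1n\sum_i|r_i|^s=O_P(1)$.

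By (i), $R$ has a density $p_R$, and all terms in the identity

$$H(R)=H(Y|X)+I(X;R)\tag{1}$$

are finite. We do not assume that $R$ is independent of $X$, since the anticausal direction has to be covered as well.

Throughout, $\sigma_n\in(0,1)$ tends to zero and $L_n:=\log(1/\sigma_n)$. Let $K$ be a bounded, symmetric probability density that is non-increasing on $[0,\infty)$ and has a finite first moment, and write $K_\sigma:=K(\cdot/\sigma)/\sigma$. We consider three standard entropy estimators, see Beirlant et al. (1997).

**Definition 2.2.** If $n\sigma_n\to\infty$, put $\hat p_n:=\frac1n\sum_iK_{\sigma_n}(\cdot-r_i)$ and define the *kernel estimators*

$$\hat H_n^{\rm int}:=H(\hat p_n),\qquad \hat H_n^{\rm res}:=-\frac1n\sum_i\log\hat p_n(r_i).$$

If $n\sigma_n\to0$, fix $k\in\mathbb N$, let $\rho_i$ be the distance from $r_i$ to its $k$-th nearest neighbor among the other residuals, and define the *nearest neighbor estimator*

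$$\hat H_n^{\rm nn}:=\frac1n\sum_i\log\big(2n\max\{\rho_i,\sigma_n\}\big)-\frac{\Gamma'(k)}{\Gamma(k)}.$$

The last one is the estimator of Kozachenko and Leonenko (1987) with a floor on the distances, for example $\sigma_n=n^{-2}$. Some floor is needed because recycled residuals can be tied.

The next definition measures how strongly a regression method can concentrate its residuals.

**Definition 2.3.** A deterministic sequence $\Lambda_n\ge0$ is a *volume bound* if there are measurable sets $A_n$ with $\mathrm P((\mathbf X,\mathbf Y)\in A_n)\to1$ such that

$$\mathrm{vol}\{\mathbf y:(\mathbf x,\mathbf y)\in A_n,\ \mathbf y-\hat{\mathbf y}(\mathbf x,\mathbf y)\in Q\}\le e^{\Lambda_n}\tau^n$$

for all $\mathbf x$ and all axis-parallel cubes $Q\subset\mathbb R^n$ of side length $\tau\ge\sigma_n^2$. If there is auxiliary randomness, $A_n$ may depend on it, and the inequality is required for each of its values.

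## 3 Recycled Residuals and their Entropy

Section 3.1 relates recycled residuals to i.i.d. samples and derives consistency of the entropy estimators. Section 3.2 verifies the conditions for common regression methods.

### 3.1 Connection between recycled residuals and i.i.d. samples

Distribution-free results on residuals have mostly concerned the $L_1$-error of density estimates in which each residual comes from a predictor trained on other observations, see Devroye et al. (2012) and Györfi and Walk (2012). Berrett and Samworth (2019) estimate entropies from the recycled residuals of a linear model. The following theorem needs neither separate samples nor a parametric model.

We call a positive density $g$ on $\mathbb R$ *regular* if there is a constant $c_g$ such that

$$|\log g(t)-\log g(t')|\le c_g\log(1+|t-t'|)\qquad\forall\,t,t'\in\mathbb R.$$

Regular densities are bounded, and the Cauchy density $q$ is an example. Lemma A.1 shows that $\mathrm{KL}(p_R\|g)$ can be made arbitrarily small with regular $g$.

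**Theorem 3.1.** *Let Assumption 2.1 hold, let $\Lambda_n$ be a volume bound, and let $\sigma_n^2\le\tau_n\to0$. Put $\tilde r_i:=\tau_n(\lfloor r_i/\tau_n\rfloor+U_i)$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of everything else. Then, for every regular $g$ and every $\epsilon>0$, there are events $E_n$ with $\mathrm P(E_n)\to1$ such that*

$$\mathrm P\big(E_n\cap\{\tilde{\mathbf r}\in B\}\big)\le\exp\big(\Lambda_n+n\,\mathrm{KL}(p_R\|g)+n\epsilon\big)\int_B\prod_{i=1}^ng(t_i)\,d\mathbf t$$

*for all Borel sets $B\subseteq\mathbb R^n$.*

Hence, events that are sufficiently unlikely for i.i.d. samples remain unlikely for recycled residuals. The proof combines the volume bound with a change of measure in the spirit of the no-hypercompression inequality of Barron (1985). The theorem also yields a coupling:

**Corollary 3.2.** *Let Assumption 2.1 hold with a volume bound $\Lambda_n=o(n)$. Then, for each $n$, $\mathbf r$ can be coupled with an i.i.d. sample $R_1',\dots,R_n'$ from $p_R$ in such a way that*

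$$\frac1n\,\mathbb E\,\#\{i:|r_i-R_i'|>\sigma_n^2\}\to0.$$

The $R_i'$ are in general not the true residuals $R_i$. This is why the accuracy $\sigma_n^2$ does not depend on how fast the regression converges.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $\Lambda_n$ be a volume bound.*

*(i) Both kernel estimators satisfy $\hat H_n\ge H(R)-\Lambda_n/n-o_P(1)$.*

*(ii) If $\Lambda_n=o(n)$, each estimator from Definition 2.2 converges to $H(R)$ in probability. In the kernel case, we also have $\|\hat p_n-p_R\|_1\to0$ in probability.*

### 3.2 Volume bounds and degrees of freedom

Each of three common notions of degrees of freedom gives a volume bound. We denote the Frobenius norm by $\|\cdot\|_F$.

**Proposition 3.4.** *Let $D_n\ge1$, and assume $\mathbb EY^2<\infty$ in (i) and (ii).*

*(i) Let $\hat{\mathbf y}=W\mathbf y$, where $W$ is selected, possibly depending on $\mathbf y$, from at most $M_n$ matrices that are determined by $\mathbf x$. If $\mathrm P(\|W\|_F^2\le D_n)\to1$, a volume bound is given by*

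$$\Lambda_n=16D_nL_n+2\sqrt{nD_n}+\log M_n+3n\sqrt{\sigma_n}.$$

*(ii) Let $\hat{\mathbf y}=\arg\min_{\mathbf v}\frac12\|\mathbf y-\mathbf v\|_2^2+\Omega_{\mathbf x}(\mathbf v)$ for a proper, lower semicontinuous and convex penalty $\Omega_{\mathbf x}$. If $\mathrm P(\sum_i\partial\hat y_i/\partial y_i\le D_n)\to1$, a volume bound is given by*

$$\Lambda_n=4D_nL_n+3n\sqrt{\sigma_n}.$$

*(iii) Let $\hat y_i=f_n(x_i)$, where $f_n$ is selected in any way from a deterministic class of pseudo-dimension at most $D_n$ whose members are bounded by $\beta_n\ge1$. Then, a volume bound is given by*

$$\Lambda_n=D_n\log(4e\beta_n/\sigma_n^3)+\log(e(D_n+1))+3n\sqrt{\sigma_n}.$$

Part (ii) includes the lasso and shape-constrained least squares, and part (iii) includes truncated trees and neural networks.

For the last two methods in the next corollary, the target need not be the conditional mean. We consider a loss $\psi(y-t)$ with $\psi\ge0$ convex, $\psi(0)=0$ and

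$$c|t|^s-1\le\psi(t)\le C(|t|^s+1)\qquad\forall\,t\in\mathbb R\tag{2}$$

for some $s\ge1$ and $c,C>0$. Predictors $f_n$ are *risk consistent* if their risks converge to the Bayes risk in probability.

**Corollary 3.5.** *Let $(X,Y)$ have a density with $\mathbb E|\log p(Y|X)|<\infty$. In each of the following cases, Assumption 2.1 holds and there is a volume bound $\Lambda_n=o(n)$.*

*In (i) to (iii), $X$ and $Y$ have finite second moments and $f$ is the conditional mean.*

*(i) Box kernel regression: $\hat y_i$ is the average of all $y_j$ with $\|x_j-x_i\|\le h_n$, where $h_n\to0$, $nh_n^d\to\infty$ and $L_n=O\big((nh_n^d)^{2/(d+2)}\big)$.*

*(ii) $\ell_n$-nearest neighbor regression, each point counting as its own neighbor, where $\ell_n/n\to0$ and $L_n=o(\ell_n)$.*

*(iii) Kernel ridge regression with a bounded measurable kernel whose RKHS is dense in $L_2(\mathrm P_X)$, where the regularization parameters satisfy $\lambda_n\to0$ and $L_n=o(n\lambda_n)$.*

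*In (iv) and (v), the loss satisfies (2), $\mathbb E|Y|^s<\infty$, the Bayes function $f$ is almost surely unique, and $\hat y_i=f_n(x_i)$ for risk consistent predictors $f_n$.*

*(iv) The $f_n$ are as in Proposition 3.4(iii), with pointwise measurable classes and $D_n\log(\beta_n/\sigma_n)=o(n)$, and their empirical risks are $O_P(1)$.*

*(v) The $f_n$ are trained on an independent sample.*

Case (v) is the decoupled scenario. There, no regularity of the densities and no further condition on $\sigma_n$ is needed.

## 4 Consistency of Causal Discovery without Sample Splitting

Section 4.1 treats an arbitrary number of variables. Section 4.2 shows which conditions cannot be dropped.

### 4.1 Universal consistency of entropy scores

Besides the results of Kpotufe et al. (2014), consistency is known for likelihood scores over restricted model classes (Bühlmann et al., 2014; Nowzohour and Bühlmann, 2016). Jakobsen et al. (2022) use Gaussian and entropy scores to learn directed trees. They prove consistency for the Gaussian score with an auxiliary sample, and they expect that the splitting can be avoided. Recycled residuals have been analyzed for two other dependence measures, HSIC (Mooij et al., 2016) and FOCI (Schultheiss and Bühlmann, 2023).

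Let $Z=(Z_1,\dots,Z_m)$ and let $G$ be a directed acyclic graph with parent sets $\mathrm{pa}(j)$. Then, $Z$ *follows an additive noise model on $G$* if $Z_j=g_j(Z_{\mathrm{pa}(j)})+\varepsilon_j$ for measurable functions $g_j$ and jointly independent $\varepsilon_j$. The empirical score $\hat S_n(G)$ is the sum over $j$ of the estimated entropies of the recycled residuals from regressing $Z_j$ on $Z_{\mathrm{pa}(j)}$. For a node without parents, the observations themselves serve as residuals.

**Theorem 4.1.** *Let $Z$ have a density with finite entropy. Suppose that each regression falls under one of the cases of Corollary 3.5, and that an estimator from Definition 2.2 is used. Let $\mathcal G$ be a family of directed acyclic graphs, on at least one of which $Z$ follows an additive noise model. Then, with probability tending to one, $Z$ follows an additive noise model on every minimizer of $\hat S_n$ over $\mathcal G$.*

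In particular, the true graph is recovered whenever it is identifiable within $\mathcal G$. This covers two variables as well as directed trees. If $\mathcal G$ consists of the complete acyclic graphs, the theorem yields an order of the variables in which an additive noise model holds.

**Example 4.2.** Use nearest neighbor regression with $\ell_n=\lceil n^\alpha\rceil$ and $0<\alpha<1$, or box kernel regression with $h_n=n^{-\alpha}$ and $0<\alpha<1/(m-1)$. Let $\sigma_n=n^{-\beta}$, with any $0<\beta<1$ for the kernel estimators and any $\beta>1$ for the nearest neighbor estimator. Then, the conditions on the regressions hold for every $Z$ with finite variances and finite entropy. No relation between $\alpha$ and $\beta$ is required.

### 4.2 The exact condition for the kernel procedure

Let $\mathcal P$ be the set of all distributions on $\mathbb R^2$ that have finite variances and finite entropy and that follow an additive noise model in exactly one direction.

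**Theorem 4.3.** *Let $h_n\to0$, $nh_n\to\infty$, $\sigma_n\to0$ and $n\sigma_n\to\infty$. Consider the coupled procedure that uses box kernel regression with bandwidth $h_n$ and one of the two kernel entropy estimators. It selects the correct direction with probability tending to one for every distribution in $\mathcal P$ if and only if*

$$\log(1/\sigma_n)=O\big((nh_n)^{2/3}\big).\tag{3}$$

*If (3) fails, there is a distribution in $\mathcal P$ for which the wrong direction is selected with probability tending to one along a subsequence.*

The decoupled version does not need (3), by Corollary 3.5(v). Hence, (3) is exactly the price of recycling the data in this procedure.

For the HSIC score, mean square consistency at the sample points is sufficient (Mooij et al., 2016). One might hope to obtain the same for the entropy score by choosing a better entropy estimator. This is not possible:

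**Proposition 4.4.** *Take any entropy estimator that is consistent for i.i.d. samples from every bounded density with compact support. Take any regression method that is mean square consistent for the conditional mean at the sample points, for all bounded distributions. Then, its fitted values can be modified by an amount that tends to zero in root mean square, uniformly over all data sets, such that the coupled procedure selects the wrong direction with probability tending to one for some distribution in $\mathcal P$.*

## 5 Discussion

Entropy-based causal discovery needs neither sample splitting nor smoothness or tail conditions beyond finite variances and finite entropy. What it needs is a regression method that does not concentrate its residuals. For standard methods, this amounts to a condition on the tuning parameters alone, and we determined this condition exactly for the bivariate kernel procedure.

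For the other methods, our conditions are only shown to be sufficient. Furthermore, the unpenalized score cannot distinguish a graph from its supergraphs, so removing superfluous edges is a separate task. Theorem 3.1 and Corollary 3.2 are not specific to entropy and may be useful for other residual diagnostics.

## A Proofs

We often drop the index $n$ from $\sigma_n$, $\tau_n$, $L_n$ and $D_n$.

### A.1 Proofs for Section 3.1

For every $\gamma>0$, there is a constant $C_\gamma$ with $\log(1+t)\le C_\gamma\min\{1,t\}+\gamma t^s$ for all $t\ge0$. Hence, for non-negative random arrays $d_i$,

$$\frac1n\sum_i\min\{1,d_i\}=o_P(1)\ \text{ and }\ \frac1n\sum_id_i^s=O_P(1)\quad\Longrightarrow\quad\frac1n\sum_i\log(1+d_i)=o_P(1).\tag{4}$$

Apply this to $d_i=|r_i-R_i|$. Together with the law of large numbers, it gives, for every regular $g$,

$$-\frac1n\sum_i\log g(r_i)\to-\mathbb E\log g(R)=H(R)+\mathrm{KL}(p_R\|g)\tag{5}$$

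in probability. As $\log g$ is Lipschitz continuous, (5) also holds with $\tilde r_i$ in place of $r_i$.

**Lemma A.1.** *Let Assumption 2.1(i) hold and let $\delta>0$.*

*(i) There is a regular $g$ with $\mathrm{KL}(p_R\|g)\le\delta$.*

*(ii) There is a bounded measurable function $\phi(x,t)$, Lipschitz continuous in $t$ uniformly in $x$, such that $\mathbb Ee^{\phi(X,t)}=1$ for all $t$ and $\mathbb E\phi(X,R)\ge I(X;R)-\delta$.*

*Proof.* (i) If $w$ is bounded and Lipschitz continuous, then $g:=qe^w/\int qe^w$ is regular and

$$\mathrm{KL}(p_R\|g)=\mathrm{KL}(p_R\|q)-\mathbb Ew(R)+\log\int qe^w.$$

If $w$ is instead $\log(p_R/q)$ clipped to $[-M,M]$, the right hand side tends to zero as $M\to\infty$ by dominated convergence. Mollifications of this clipped function are Lipschitz continuous and converge to it boundedly and almost everywhere. This proves (i).

(ii) Mutual information is the supremum over finite quantizations. So there is a finite-valued measurable $J$ with $I(J(X);R)\ge I(X;R)-\delta/2$ and with $\pi_a:=\mathrm P(J(X)=a)>0$ for each of its values $a$. Choose $\eta\in(0,1)$ with $-\log(1-\eta)\le\delta/4$ and put

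$$w_a(t):=(1-\eta)\,\mathrm P(J(X)=a\,|\,R=t)+\eta\pi_a,\qquad\phi(x,t):=\log\frac{w_{J(x)}(t)}{\pi_{J(x)}}.$$

Then, $\mathbb E\phi(X,R)\ge I(J(X);R)-\delta/4$ and $\mathbb Ee^{\phi(X,t)}=\sum_aw_a(t)=1$. Mollifying the $w_a$ preserves their sum and their lower bounds, and it makes $\phi$ Lipschitz continuous. By dominated convergence, a sufficiently fine mollification changes $\mathbb E\phi(X,R)$ by at most $\delta/4$. ∎

*Proof of Theorem 3.1.* Let $\delta:=\epsilon/4$ and take $\phi$ from Lemma A.1. Let $E_n'$ be the event that $(\mathbf X,\mathbf Y)\in A_n$ and

$$\prod_ip(Y_i|X_i)\le e^{-n(H(Y|X)-\delta)}.$$

Let $C_n$ be the set of all $(\mathbf x,\mathbf t)$ satisfying

$$\sum_i\phi(x_i,t_i)\ge n(I(X;R)-2\delta)\quad\text{and}\quad\sum_i\log g(t_i)\ge-n\big(H(R)+\mathrm{KL}(p_R\|g)+\delta\big),$$

and put $E_n:=E_n'\cap\{(\mathbf X,\tilde{\mathbf r})\in C_n\}$. We have $|\phi(X_i,\tilde r_i)-\phi(X_i,R_i)|\le C\min\{1,|\tilde r_i-R_i|\}$. Thus, the law of large numbers, Assumption 2.1(ii) and (5) yield $\mathrm P(E_n)\to1$.

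Condition on $\mathbf X=\mathbf x$ and on the auxiliary randomness. For each cube $Q$ of the grid with mesh $\tau$, the event $E_n'\cap\{\mathbf r\in Q\}$ has conditional probability at most $e^{\Lambda_n}\tau^ne^{-n(H(Y|X)-\delta)}$. On this event, $\tilde{\mathbf r}$ is uniformly distributed on $Q$. The conditional law of $\tilde{\mathbf r}$ restricted to $E_n'$ therefore has a Lebesgue density bounded by $e^{\Lambda_n-n(H(Y|X)-\delta)}$. Furthermore, by (1),

$$\mathbf 1_{C_n}(\mathbf x,\mathbf t)\le e^{n(H(Y|X)+\mathrm{KL}(p_R\|g)+3\delta)}\prod_ie^{\phi(x_i,t_i)}g(t_i).$$

Multiplying the two bounds and integrating gives

$$\mathrm P(E_n\cap\{\tilde{\mathbf r}\in B\})\le e^{\Lambda_n+n(\mathrm{KL}(p_R\|g)+4\delta)}\int_B\prod_i\mathbb E\big[e^{\phi(X,t_i)}\big]\,g(t_i)\,d\mathbf t.$$

Each of the expectations equals one. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 with $\tau=\sigma^2$ and with $g$ such that $\mathrm{KL}(p_R\|g)\le\epsilon$. The law $\mu_n$ of $\tilde{\mathbf r}$ given $E_n$ satisfies $\mathrm{KL}(\mu_n\|g^{\otimes n})\le2n\epsilon+o(n)$. By the inequality of Marton (1986), $\mu_n$ and $g^{\otimes n}$ have a coupling in which the expected fraction of differing coordinates is at most

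$$\sqrt{\mathrm{KL}(\mu_n\|g^{\otimes n})/(2n)}\le\sqrt\epsilon+o(1).$$

Removing the conditioning adds at most $\mathrm P(E_n^c)$ to this fraction. Replacing $g$ by $p_R$ coordinatewise adds at most $\sqrt{\epsilon/2}$, by Pinsker's inequality. Since $|\tilde r_i-r_i|\le\sigma^2$, gluing these couplings and letting $\epsilon\to0$ slowly yields the assertion. ∎

*Proof of Theorem 3.3 for the kernel estimators.* Put $\tau:=\sigma\max\{\sigma,(n\sigma)^{-1/2}\}$, so that $\tau\ge\sigma^2$, $\tau/\sigma\to0$ and $n\tau\to\infty$. Let $n_l$ be the number of residuals in $[l\tau,(l+1)\tau)$, $l\in\mathbb Z$, and let $u_n$ be the corresponding histogram density. Both are the same for $\mathbf r$ and $\tilde{\mathbf r}$.

*Step 1: the histogram.* We use the method of types (Cover and Thomas, 2006, Chapter 11). By Assumption 2.1(ii), the inequality $\sum_ln_l(1+|l\tau|^s)\le Cn$ holds with probability arbitrarily close to one if $C$ is large. For every $\theta>0$, the number of count vectors satisfying it is at most

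$$e^{\theta Cn}\prod_{l\in\mathbb Z}\big(1-e^{-\theta(1+|l\tau|^s)}\big)^{-1}\le\exp(\theta Cn+C_\theta/\tau).$$

As $n\tau\to\infty$ and $\theta$ is arbitrary, this number is $e^{o(n)}$.

Let $g$ be regular, with bin probabilities $g_l$. Under $g^{\otimes n}$, a given count vector has probability at most $e^{-n\kappa}$, where $\kappa:=\sum_l\frac{n_l}n\log\frac{n_l}{ng_l}$. Moreover, $\mathrm{KL}(u_n\|g)\le\kappa+c_g\tau$. Apply Theorem 3.1 to the union of those count vectors above for which $\kappa>\Lambda_n/n+\mathrm{KL}(p_R\|g)+2\epsilon$. The resulting bound is $e^{-n\epsilon+o(n)}$, and hence

$$\mathrm{KL}(u_n\|g)\le\mathrm{KL}(p_R\|g)+\Lambda_n/n+o_P(1).\tag{6}$$

Since $H(u_n)=-\int u_n\log g-\mathrm{KL}(u_n\|g)$, (5) and (6) give

$$H(u_n)\ge H(R)-\Lambda_n/n-o_P(1).\tag{7}$$

*Step 2: lower bounds.* With $\eta:=2\tau/\sigma$, define $K^+(t):=K((|t|-\eta)_+)$, $K^-(t):=K(|t|+\eta)$ and $p_n^\pm:=K^\pm_\sigma*u_n$. Then, $\|K^\pm-K\|_1\le2\eta K(0)$, and the monotonicity of $K$ gives

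$$p_n^-(t')\le\hat p_n(t)\le p_n^+(t')\qquad\text{whenever }|t-t'|\le\tau.\tag{8}$$

By (8) and Gibbs' inequality,

$$\hat H_n^{\rm res}\ge-\int u_n\log p_n^+\ge H(u_n)-\log(1+2\eta K(0)).$$

By Jensen's inequality,

$$\hat H_n^{\rm int}=-\frac1n\sum_i(K_\sigma*\log\hat p_n)(r_i)\ge-\frac1n\sum_i\log(K_\sigma*\hat p_n)(r_i).$$

The right hand side is $\hat H_n^{\rm res}$ for the kernel $K*K$, which is again bounded, symmetric and non-increasing on $[0,\infty)$. Together with (7), this proves (i).

*Step 3: $L_1$-convergence.* From now on, let $\Lambda_n=o(n)$. By (6) and Pinsker's inequality,

$$\|u_n-p_R\|_1\le2\sqrt{2\,\mathrm{KL}(p_R\|g)}+o_P(1).$$

Lemma A.1(i) thus shows that $\|u_n-p_R\|_1\to0$ in probability. Since

$$\|p_n^\pm-p_R\|_1\le2\eta K(0)+\|u_n-p_R\|_1+\|K_\sigma*p_R-p_R\|_1,$$

the same holds for $p_n^\pm$, and by (8) for $\hat p_n$.

*Step 4: upper bounds.* For regular $g$, Gibbs' inequality gives

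$$\hat H_n^{\rm int}\le-\int\hat p_n\log g\le-\frac1n\sum_i\log g(r_i)+c_g\sigma\int|t|K(t)\,dt.$$

By (5) and Lemma A.1(i), $\hat H_n^{\rm int}\le H(R)+o_P(1)$.

For $\hat H_n^{\rm res}$, fix $a>0$ with $K(a)>0$ and partition $\mathbb R$ into intervals $T$ of length $a\sigma$. If $T$ contains $n_T$ residuals, then $\hat p_n\ge K(a)n_T/(n\sigma)$ on $T$. As $\log q$ is 1-Lipschitz, we obtain

$$\frac1n\sum_i\frac{q(r_i)}{\hat p_n(r_i)}\le\sum_T\frac{\sigma\sup_Tq}{K(a)}\le\frac{e^a}{aK(a)}=:C_K.\tag{9}$$

Let $[v]_M$ denote $v$ clipped to $[-M,M]$, so that $v\le[v]_M+e^{v-M}$. Then, (8) and (9) yield

$$\hat H_n^{\rm res}\le-\frac1n\sum_i\log q(r_i)+\int u_n\Big[\log\frac q{p_n^-}\Big]_M+\tau+C_Ke^{-M}.$$

By Step 3, the integral converges in probability to $\int p_R[\log(q/p_R)]_M$, which tends to $-\mathrm{KL}(p_R\|q)$ as $M\to\infty$. With (5), this gives $\hat H_n^{\rm res}\le H(R)+o_P(1)$. ∎

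For the nearest neighbor estimator, we need an exponential bound for uniform samples.

**Lemma A.2.** *Let $\rho_i^V$ be the $k$-th nearest neighbor distances in an i.i.d. sample $V_1,\dots,V_n$ from the uniform distribution on $(0,1)$. For every $\delta>0$, there are $\eta,c>0$ such that, for large $n$ and with probability at least $1-e^{-cn}$,*

$$\Big|\frac1n\sum_i\log(2n\rho_i^V)-\frac{\Gamma'(k)}{\Gamma(k)}\Big|\le\delta\qquad\text{and}\qquad\frac1n\sum_i\log^+\frac{\eta}{n\rho_i^V}\le\delta.\tag{10}$$

*Proof.* Order the sample and represent its $n+1$ spacings as independent standard exponential variables divided by their sum $S$. Then, $\xi_i:=S\rho_i^V$ depends on at most $2k$ consecutive exponential variables and lies between their minimum and their sum. Hence, $\mathbb Ee^{|\log\xi_i|/2}$ is uniformly bounded.

For $k<i\le n-k$, $\xi_i$ is distributed as the distance from the origin to the $k$-th nearest point of a unit Poisson process on $\mathbb R$. So $2\xi_i$ has the $\mathrm{Gamma}(k,1)$ distribution, and $\mathbb E\log(2\xi_i)=\Gamma'(k)/\Gamma(k)$. Choose $\eta$ such that $\mathbb E\log^+(2\eta/\xi_i)\le\delta/2$.

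Within each residue class modulo $2k$, these $\xi_i$ are i.i.d. The assertion follows by applying Chernoff's bound to each class and to $S/n$, and the exponential Markov inequality to the $2k$ boundary terms. ∎

*Proof of Theorem 3.3 for the nearest neighbor estimator.* Fix $\delta>0$, take $\eta$ and $c$ from Lemma A.2, and choose a regular $g$ with $\mathrm{KL}(p_R\|g)\le\min\{\delta,c/4\}$. Let $F_g$ be its distribution function, which maps $g^{\otimes n}$ to the law of a uniform sample. By Theorem 3.1 with $\tau=\sigma^2$ and $\epsilon=c/4$, the points $V_i:=F_g(\tilde r_i)$ satisfy (10) with probability tending to one.

Let $\tilde\rho_i$ be the $k$-th nearest neighbor distances of the $\tilde r_i$. We make three comparisons. First, $|\rho_i-\tilde\rho_i|\le2\sigma^2$, and so

$$\big|\log\max\{\rho_i,\sigma\}-\log\max\{\tilde\rho_i,\sigma\}\big|\le2\sigma.$$

Second, $\rho_i^V\le\|g\|_\infty\tilde\rho_i$ and $n\sigma\to0$. So, for large $n$,

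$$0\le\log\max\{\tilde\rho_i,\sigma\}-\log\tilde\rho_i\le\log^+\frac\eta{n\rho_i^V}.$$

Third, $\rho_i^V$ lies between the $g$-masses of $[\tilde r_i-\tilde\rho_i,\tilde r_i]$ and $[\tilde r_i,\tilde r_i+\tilde\rho_i]$. By regularity,

$$\big|\log\tilde\rho_i-\log\rho_i^V+\log g(\tilde r_i)\big|\le c_g\log(1+\tilde\rho_i).$$

It remains to control the last term. An interval of length $\gamma$ contains at most $k$ points with $\tilde\rho_i>\gamma$. Together with the moment bound on the residuals, this gives $\frac1n\sum_i\min\{1,\tilde\rho_i\}=o_P(1)$. Moreover, $\tilde\rho_i$ is at most $|\tilde r_i|$ plus the $(k+1)$-th smallest of the $|\tilde r_j|$, and so $\frac1n\sum_i\tilde\rho_i^s=O_P(1)$. Thus, (4) yields $\frac1n\sum_i\log(1+\tilde\rho_i)=o_P(1)$.

Averaging the three comparisons and using (5) and (10), we obtain $|\hat H_n^{\rm nn}-H(R)|\le3\delta+o_P(1)$. ∎

### A.2 Proofs for Section 3.2

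*Proof of Proposition 3.4.* Let $Q$ have side length $\tau\ge\sigma^2$, and let $Q'$ be the set of points within $\ell_1$-distance $n\sigma^3$ of $Q$. With $\theta:=1/(\tau\sqrt\sigma)$,

$$\mathrm{vol}(Q')\le e^{\theta n\sigma^3}\int e^{-\theta\,\mathrm{dist}_1(\mathbf t,Q)}\,d\mathbf t=e^{\theta n\sigma^3}(\tau+2/\theta)^n\le\tau^ne^{3n\sqrt\sigma}.\tag{11}$$

In (i) and (ii), let $A_n$ be defined by the stated bound involving $D_n$ together with $\|\mathbf y\|_2\le\sqrt n/\sigma$. Its probability tends to one because $\mathbb EY^2<\infty$. Put $\delta:=\sigma^4$. On $A_n$, every vector of Euclidean norm $\delta\|\mathbf y\|_2$ has $\ell_1$-norm at most $n\sigma^3$.

(i) Fix a candidate $W$ with $\|W\|_F^2\le D$. Let $T:=\mathrm{Id}-W$ have singular values $s_i$, orthonormal right singular vectors $v_i$, and polar decomposition $T=O|T|$ with $O$ orthogonal. Since $|1-s_i|\le\|Wv_i\|_2$, we have $\sum_i(1-s_i)^2\le D$. In particular, at most $4D$ singular values are smaller than $1/2$, and the others satisfy $\log s_i\ge-2|1-s_i|$. Therefore,

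$$\log|\det(T+\delta O)|=\sum_i\log(s_i+\delta)\ge-16DL-2\sqrt{nD}.$$

On $A_n$, $T\mathbf y\in Q$ implies $(T+\delta O)\mathbf y\in Q'$. The assertion follows from (11) by summing over the candidates.

(ii) The map $\mathbf y\mapsto\hat{\mathbf y}$ is 1-Lipschitz and is the gradient of a convex function (Moreau, 1965). Almost everywhere, it thus has a symmetric Jacobian with eigenvalues $\mu_i\in[0,1]$. The map $T_\delta(\mathbf y):=(1+\delta)\mathbf y-\hat{\mathbf y}$ is Lipschitz continuous and injective. On $A_n$, its Jacobian determinant satisfies

$$\prod_i(1+\delta-\mu_i)\ge\prod_i\big((1-\mu_i)+\mu_i\delta\big)\ge\delta^{\sum_i\mu_i}\ge e^{-4DL}.$$

On $A_n$, $\mathbf y-\hat{\mathbf y}\in Q$ implies $T_\delta(\mathbf y)\in Q'$. The area formula and (11) yield the assertion.

(iii) By Haussler (1995), a class of $[-\beta,\beta]$-valued functions with pseudo-dimension at most $D$ has, in $L_1$ of any probability measure, a $\gamma$-cover of size at most

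$$e(D+1)(4e\beta/\gamma)^D.\tag{12}$$

Take the empirical measure of $\mathbf x$ and $\gamma=\sigma^3$. If $\mathbf y-\hat{\mathbf y}\in Q$, then $\mathbf y\in\mathbf v+Q'$ for the value vector $\mathbf v$ of some member of the cover. Now apply (11). ∎

*Proof of Corollary 3.5.* In (i) to (iii), we use Proposition 3.4(i) with $M_n=1$. We also show that $\frac1n\sum_i\mathbb E(\hat y_i-f(X_i))^2\to0$, which implies Assumption 2.1 with $s=2$.

(i) Let $N_i$ be the number of sample points within distance $h_n$ of $X_i$, including $X_i$. Then, $\|W\|_F^2=\sum_i1/N_i$. This sum is at most the number of occupied cubes in a grid of mesh $h_n/\sqrt d$. Put $\nu:=nh_n^d$ and $M:=\gamma\nu^{1/(d+2)}$ for a fixed $\gamma>0$. For large $n$,

$$\frac1n\mathbb E\|W\|_F^2\le C_d\frac{M^d}\nu+\mathrm P(\|X\|>M)\le\big(C_d\gamma^d+o(1)\big)\nu^{-2/(d+2)},$$

because $M^2\,\mathrm P(\|X\|>M)\to0$. As $\gamma$ is arbitrary, $L_n\mathbb E\|W\|_F^2=o(n)$. By Markov's inequality, we can choose $D_n$ with $D_nL_n=o(n)$, which gives $\Lambda_n=o(n)$.

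Let $f_n^-$ be the estimate computed without the first observation, with $0/0:=0$. Then, $\hat y_1=Y_1/N_1+(1-1/N_1)f_n^-(X_1)$. By convexity,

$$\mathbb E(\hat y_1-f(X_1))^2\le\mathbb E[R_1^2/N_1]+\mathbb E(f_n^-(X_1)-f(X_1))^2.$$

The first term tends to zero by dominated convergence, since $\mathbb E[1/N_1]\to0$. The second one does so by the weak universal consistency of kernel regression (Györfi et al., 2002, Theorem 5.1).

(ii) Here, $\|W\|_F^2=n/\ell_n$. The argument from (i) applies with $N_1=\ell_n$ and Theorem 6.1 of the same book. Ties have probability zero because $X$ has a density.

(iii) With the Gram matrix $\mathbf G$, we have $W=\mathbf G(\mathbf G+n\lambda_n\mathrm{Id})^{-1}$. Hence, $\|W\|_F^2\le\operatorname{tr}W\le C/\lambda_n=:D_n$. Let $\mathbf f:=(f(X_i))_i$ and $\mathbf R:=(R_i)_i$. For every $g$ in the RKHS $\mathcal H$, the minimizing property of $W\mathbf f$ gives

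$$\frac1n\mathbb E\|W\mathbf f-\mathbf f\|_2^2\le\|g-f\|_{L_2(\mathrm P_X)}^2+\lambda_n\|g\|_{\mathcal H}^2,$$

so the left hand side tends to zero. Let $v(X):=\mathrm{Var}(Y|X)$. As the columns of $W$ have norm at most one,

$$\frac1n\mathbb E\|W\mathbf R\|_2^2\le\frac{MD_n}n+\mathbb E\big[v(X)\mathbf 1\{v(X)>M\}\big]\qquad\forall\,M>0,$$

so this term tends to zero as well.

(iv) and (v). By Köhler (2023, Theorem 3.2 and Remark 3.3), under (2), $\mathbb E|Y|^s<\infty$ and uniqueness of the Bayes function, we have $f\in L_s(\mathrm P_X)$, and convergence of the risks to the Bayes risk implies convergence to $f$ in $L_s(\mathrm P_X)$. Applied along almost surely convergent subsequences, this gives $\|f_n-f\|_{L_s(\mathrm P_X)}\to0$ in probability.

In case (v), Assumption 2.1(ii) follows from Markov's inequality, conditionally on the training sample. The fitted values do not depend on $\mathbf y$, so $\Lambda_n=0$ is a volume bound.

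In case (iv), Proposition 3.4(iii) gives $\Lambda_n=o(n)$. By (12), the functions $\min\{1,|g-f|\}$ with $g$ in the class have empirical $L_1$-covering numbers $e^{o(n)}$ at every fixed scale. They therefore obey a uniform law of large numbers (Györfi et al., 2002, Theorem 9.1), which yields the first part of Assumption 2.1(ii). The second part follows from (2) and the bound on the empirical risks. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.1.* The moment conditions bound the entropies of all subvectors of $Z$ from above. Subadditivity and $H(Z)>-\infty$ then bound them from below. Hence, all marginal and conditional log-densities are integrable, as Corollary 3.5 requires.

Let $R^{(j)}$ be the population residual of node $j$ in $G$. By Theorem 3.3 and Corollary 3.5, with $\Lambda_n=0$ for nodes without parents,

$$\hat S_n(G)\to S(G):=\sum_jH(R^{(j)})$$

in probability. Number the nodes in a topological order of $G$. The chain rule gives the well-known identity

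$$S(G)-H(Z)=\sum_jI\big(R^{(j)};(Z_1,\dots,Z_{j-1})\big)\ge0.$$

If this difference vanishes, the $R^{(j)}$ are jointly independent, and so $Z$ follows an additive noise model on $G$. Conversely, in such a model, $\varepsilon_j$ is independent of $Z_1,\dots,Z_{j-1}$. The conditional mean, or the unique Bayes function, is then $g_j$ plus a constant, and the difference vanishes. As $\mathcal G$ is finite, the assertion follows. ∎

*Proof of Theorem 4.3.* Sufficiency follows from Theorem 4.1 and Corollary 3.5(i) with $d=1$. If (3) fails, we construct a counterexample.

*The distribution.* Choose a subsequence $(n_j)_{j\ge1}$ with $h_{n_j}\le1$. Write $\nu_j:=n_jh_{n_j}$, $M_j:=\nu_j^{1/3}$, $M_0:=1$ and $L^{(j)}:=L_{n_j}$. We can arrange that

$$M_j\ge j4^j,\qquad M_j>2M_{j-1}+4,\qquad L^{(j)}\ge j4^jM_j^2.$$

Put $w_j:=4^{-j}M_j^{-2}$ for $j\ge1$, and $w_0:=1-\sum_{j\ge1}w_j$. Then,

$$w_jL^{(j)}\ge j\qquad\text{and}\qquad w_j\nu_j\ge j.\tag{13}$$

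Let $X$ be uniform on $[0,1]$ and $Y:=X+\varepsilon$, where $\varepsilon$ is independent of $X$ and has the distribution $\sum_{j\ge0}w_j\,\mathcal U(-M_j,M_j)$. The variances are finite and the joint density is bounded, so the entropy is finite.

Given $Y=y$, $X$ is uniform on $[0,1]$ if $y\in(0,1)$. If $y\in(1,2)$, its conditional density takes two different positive values. These conditional distributions are not translates of each other. Hence, there is no additive noise model from $Y$ to $X$, and the distribution belongs to $\mathcal P$.

From now on, let $n=n_j$ and $j\to\infty$. The estimates of $H(X)$ and $H(Y)$ converge to finite limits by Theorem 3.3.

*The causal direction.* Assumption 2.1 holds, since its verification in Corollary 3.5(i) did not use the condition on $L_n$. As $X\in[0,1]$, we have $\|W\|_F^2\le2/h_n$. Proposition 3.4(i), Theorem 3.3(i) and (13) show that the estimated residual entropy is at least

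$$H(\varepsilon)-\frac{32L^{(j)}}{\nu_j}-o_P(1)\ge H(\varepsilon)-\frac{32}j\,w_jL^{(j)}-o_P(1).\tag{14}$$

*The anticausal direction.* Call $i$ *remote* if $M_j/2\le|\varepsilon_i|\le M_j$. This has probability $\pi_j\ge w_j/2$, and $n\pi_j\to\infty$ by (13).

If $i$ is remote and $|Y_{i'}-Y_i|\le h_n$, then $|\varepsilon_{i'}|\ge M_j/2-2>M_{j-1}$. In this region, the density of $\varepsilon$ is at most

$$\sum_{l\ge j}\frac{4^{-l}}{2\nu_l}\le\frac{4^{-j}}{\nu_j}.$$

So the conditional probability that a remote $i$ has any neighbor $i'\ne i$ is at most $2nh_n4^{-j}/\nu_j=2\cdot4^{-j}$. By the inequalities of Chebyshev and Markov, with probability tending to one, at least $n\pi_j/2$ remote points have no neighbor.

In the regression of $X$ on $Y$, such points have residual exactly zero. Thus, a fraction $z\ge w_j/4$ of the residuals vanishes, and all residuals lie in $[-1,1]$. Write $\hat p_n=zK_\sigma+(1-z)p'$. Since $H(p')\le-\int p'\log q$ is bounded from above,

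$$\hat H_n^{\rm int}\le\log2+z\big(H(K)-L^{(j)}\big)+(1-z)H(p')\le C-zL^{(j)}.$$

In $\hat H_n^{\rm res}$, the vanishing residuals contribute at most $-z\log(zK(0))-zL^{(j)}$. By $-\log t\le1/t$ and (9), the others contribute at most $C_K/q(1)$. Both estimates are therefore at most $C-w_jL^{(j)}/4$.

Comparing this with (14) and using $w_jL^{(j)}\to\infty$, we find that the anticausal score is the smaller one with probability tending to one. ∎

*Proof of Proposition 4.4.* Let $X$ and $\varepsilon$ be independent and uniform on $[0,1]$, and let $Y:=X+\varepsilon$. The two regression functions are $f(x)=x+1/2$ and $g(y)=y/2$. The causal score is $0$. The anticausal score is $\frac12+(\frac12-\log2)>0$, so the distribution belongs to $\mathcal P$.

For $l\in\mathbb N$, define

$$\Theta_l(t):=\frac{\lfloor lt\rfloor}l+\frac1e\Big(t-\frac{\lfloor lt\rfloor}l\Big).$$

This map is injective and piecewise affine with slope $1/e$, and $|\Theta_l(t)-t|\le1/l$. Hence, $\Theta_l(X-g(Y))$ has a bounded density with compact support and entropy $H(X-g(Y))-1$. If $l_n\to\infty$ slowly enough, the entropy estimator applied to the values $\Theta_{l_n}(X_i-g(Y_i))$ converges to this number in probability.

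Choose $\gamma_n\to0$ such that, with probability tending to one, the original fitted values in both directions are within root mean square distance $\gamma_n$ of the true ones. For an arbitrary data set $(\mathbf x,\mathbf y)$, modify the fitted values as follows.

1. If they are within $\gamma_n$ of $(f(x_i))_i$, replace them by $f(x_i)$.
2. Otherwise, if they are within $\gamma_n$ of $(g(x_i))_i$, replace them by $y_i-\Theta_{l_n}(y_i-g(x_i))$.
3. Otherwise, leave them unchanged.

The change is always at most $\gamma_n+1/l_n$ in root mean square. Since $f-g\ge1/2$ on $[0,2]$, with probability tending to one the first rule applies in the causal direction and the second rule in the anticausal direction. The estimated scores thus converge to $0$ and $-\log2$ respectively, and the wrong direction is selected. ∎
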